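# The Embedding Dimension of Metric-Optimized Example Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-optimized example weights (MOEW) tune a model for an arbitrary test metric by searching over training weights that are a sigmoid of a linear function of a $d$-dimensional embedding. We ask how large $d$ must be for this search to lose nothing against a search over all positive example weights. For convex losses, $D$ model parameters and more than $2D$ examples, the answer is exactly $2D$. One explicit embedding attains it for every loss and metric, on finite samples and on arbitrary distributions. For non-convex losses, the corresponding dimension is $D(D+3)$ for nondegenerate local minima, and no reduction is possible for global minima. Learning the embedding does not lower the threshold $2D$ when $D\ge2$, and even a large Gaussian least-squares problem needs $2D-2$ dimensions. We also determine, up to a constant factor, the worst-case loss in the metric below the threshold.

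## 1. Introduction

Reweighting the training examples is a common way to steer a model toward a test metric that differs from the training loss. With $n$ examples there are $n-1$ free weights, which is too many for a black-box search. Zhao, Milani Fard, Narasimhan and Gupta (2019) therefore proposed MOEW, which maps each example to a vector $z\in\mathbb R^d$ and searches only over weights proportional to $\sigma(z^\top\alpha)$.

Their analysis has two parts. The first shows that, for a family of metrics, *some* weighting function yields the optimal model. The second bounds the error of the search relative to the best $\alpha$ for the *chosen* embedding. Neither says what is lost by restricting the weights to that embedding. They study the effect of $d$ experimentally, and suggest that a discriminatively trained embedding might improve on their autoencoder.

In this paper, we determine the dimension at which nothing is lost. For a model with $D$ parameters and a convex loss, a fixed embedding of dimension $2D$ reproduces every model that positive weights can produce, and no smaller dimension does so. For strongly convex losses, the worst-case loss with a smaller $d$ has order $\sqrt{1/\lfloor d/2\rfloor-1/D}$. Since the models form a set of dimension at most $D$, one might expect an embedding tailored to the data to need only $D$ dimensions. This is true for logistic regression and false for least squares.

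As an illustration, consider estimating a mean from three examples, so that $D=1$. Fix any one-dimensional embedding. Give label 1 to the example embedded between the other two, and label 0 to the others. The middle example never outweighs both of its neighbors, so MOEW only produces means below $1/2$, while free weights produce all of $(0,1)$. With the two-dimensional embedding $(1+t^2,t)$, where $t$ is a rescaled row number, MOEW reproduces every weighted mean, for any labels and any number of examples.

## 2. Related Work

Two lines of work bear on the question: learning example weights, and the expressive power of exponential families.

In the first line, weights are either optimized one per example (Ren et al., 2018; Ivanova & Ablin, 2023) or produced by a small parametric model (Zhao et al., 2019; Shu et al., 2019; Driss et al., 2026). We know of no result that determines how large the parametric model must be to match per-example weights.

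In the second line, it is classical that $m$ given statistics can be matched by exponential tilting along those statistics (Csiszár, 1975). For least squares this gives a data-dependent embedding with $D(D+3)/2$ coordinates. For a general loss it gives no bound independent of $n$, because the gradients to be matched change with the target model.

The closest work is that of Montúfar et al. (2015) on control policies. They observe that a model which approximates all sufficiently sparse distributions approximates all values of a low-dimensional linear statistic. Also, exponential families built on cyclic polytopes of dimension $2k$ (Gale, 1963) have all $k$-sparse distributions in their closure (Rauh et al., 2011). Together, these ideas give approximate matching on a finite training set with $2D+2$ log-linear parameters. We use both ideas. What is new is exact matching at a finite $\alpha$, its extension to arbitrary distributions, the sharp dimensions and rates, and the lower bounds for embeddings that depend on the data.

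Our upper bound is topological. It resembles the theorem of Hobby & Rice (1965), which annihilates $D$ integrals using *signed* weights. Degree arguments have also been used to find positive roots of square sparse polynomial systems, under conditions that link coefficients and exponents (Bihan et al., 2020; Bihan, 2026). Here the system is underdetermined, and one set of exponents must serve all feasible coefficients.

## 3. The Reach of a Weighting Model

### 3.1 Overview

There are $n\ge2$ distinct training examples. A *problem* $\ell$ is a list of per-example losses $\ell_1,\dots,\ell_n:\mathbb R^D\to\mathbb R$, each of which may include a regularizer. Let $\Delta$ be the set of probability vectors on $[n]$, and let $\Delta^\circ$ be the set of strictly positive ones. For $v\in\Delta$ write $L_v=\sum_jv_j\ell_j$.

An *embedding* is a list $z_1,\dots,z_n\in\mathbb R^d$. The weighting model of Zhao et al. is

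$$w_j(\alpha)=c\,\pi_j\,\sigma(z_j^\top\alpha),\qquad\alpha\in\mathbb R^d,\tag{1}$$

where $\sigma(s)=1/(1+e^{-s})$, the $\pi_j>0$ are fixed baseline weights, and $c=c(\alpha)$ makes the weights sum to one.

An embedding *preserves the minimizers* of a problem if every $\theta$ that minimizes $L_v$ for some $v\in\Delta^\circ$ also minimizes $L_{w(\alpha)}$ for some $\alpha$. Preserving stationary points is defined in the same way. So is preserving nondegenerate local minima, which are points with zero gradient and positive definite Hessian.

When each $L_v$ has a unique minimizer $\hat\theta(v)$, define

$$\operatorname{gap}(z,\ell)=\sup_{v\in\Delta^\circ}\ \inf_{\alpha\in\mathbb R^d}\ \|\hat\theta(w(\alpha))-\hat\theta(v)\|.$$

For every 1-Lipschitz test metric $M$,

$$\sup_\alpha M(\hat\theta(w(\alpha)))\ \ge\ \sup_{v\in\Delta^\circ}M(\hat\theta(v))-\operatorname{gap}(z,\ell).$$

The metrics $M(\theta)=-\|\theta-\hat\theta(v)\|$ show that this is sharp. Thus the gap is the worst-case loss in the test metric caused by the embedding.

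### 3.2 A Fixed Embedding

Let $t$ assign distinct numbers in $[-\frac12,\frac12]$ to distinct examples. On a training set one can take $t_j=j/(2n)$. For $k\ge1$ define

$$z^{(k)}=\big(1+t^{2k},\ t,\ t^2,\ \dots,\ t^{2k-1}\big)\in\mathbb R^{2k}.\tag{2}$$

This is a translate of the moment curve. The translation lets all logits move into the exponential tail of the sigmoid without spending a coordinate on an intercept.

## 4. Theoretical Analysis

We first show that the embedding (2) loses nothing, then that its dimension is optimal, and finally what is lost in smaller dimensions. The proofs are in the appendix.

### 4.1 Optimality of Low-Dimensional Weighting

The following statement covers both empirical and population distributions.

**Theorem 1.** *Let $P$ be a Borel probability distribution on a Euclidean space of examples. Let $t$ be a Borel map into $[-\frac12,\frac12]$ that is injective on a Borel set of full measure, and let $z=z^{(D)}$. Let $g$ be an integrable function with values in $\mathbb R^D$. If $\mathbb E_P[v\,g]=0$ for some measurable function $v>0$, then there is an $\alpha\in\mathbb R^{2D}$ such that*

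$$\mathbb E_P\big[\sigma(z^\top\alpha)\,g\big]=0.$$

**Corollary 1.** *The embedding $z^{(D)}$ preserves the minimizers of every convex problem and the stationary points of every differentiable problem.*

*It also preserves population minimizers. Suppose that $\ell(x,y;\theta)$ is convex and differentiable in $\theta$, that $v,\pi>0$, and that $v\ell$ and $\pi\ell$ are integrable for every $\theta$. Then each minimizer of $\mathbb E_P[v\ell]$ minimizes $\mathbb E_P[\pi\,\sigma(z^\top\alpha)\,\ell]$ for some $\alpha$.*

The first statement includes the hinge loss, and it places no assumption on the test metric. The second connects the two parts of the analysis of Zhao et al. Under the stated conditions, whenever the weighting function in their Theorem 1 is scalar and positive, it can be replaced by one of the form (1). The embedding needs no knowledge of the metric or of the ratio of test to training density.

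### 4.2 Minimal Embedding Dimension

Call points $u_1,\dots,u_n$ *$D$-neighborly* if, for every set $S$ of at most $D$ indices, some affine function is zero at $u_j$ for $j\in S$ and positive at $u_j$ for $j\notin S$.

**Theorem 2.** *(a) The least dimension of an embedding that preserves the given solutions, for all problems in the given class, is as follows.*

| Losses | Solutions | Least dimension |
|---|---|---|
| convex | minimizers | $\min\{2D,\ n-1\}$ |
| differentiable | stationary points | $\min\{2D,\ n-1\}$ |
| smooth | nondegenerate local minima | $\min\{D(D+3),\ n-1\}$ |
| smooth | global minimizers | $n-1$ |

*(b) An embedding with an intercept, $z_j=(1,u_j)$, preserves the minimizers of all convex problems if and only if $u_1,\dots,u_n$ are $D$-neighborly.*

All lower bounds in this paper use only that $\sigma$ is positive and nondecreasing. A different monotone link therefore cannot reduce these dimensions.

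### 4.3 Approximation Bound

In applications $d$ is much smaller than $D$. Let $\mathcal C$ be the class of problems whose losses are differentiable and $\mu$-strongly convex, with $\|\nabla\ell_i(\theta)-\nabla\ell_j(\theta)\|\le G$ for all $i,j,\theta$. It contains the problems with differentiable convex $G/2$-Lipschitz losses and the ridge penalty $\frac\mu2\|\theta\|^2$.

**Theorem 3.** *Let $\pi$ be constant and $2\le d<2D$. Put*

$$k=\lfloor d/2\rfloor,\qquad\Gamma=\frac G\mu\sqrt{\frac1k-\frac1D}.$$

*(a) For every $n$ and every $\ell\in\mathcal C$, $\operatorname{gap}(z^{(k)},\ell)\le\sqrt2\,\Gamma$.*

*(b) If $n$ is large enough in terms of $D$, then for every $d$-dimensional embedding $z$ there is an $\ell\in\mathcal C$ with $\operatorname{gap}(z,\ell)\ge\Gamma/6$.*

*(c) If $\min\{n,D\}\ge50(d+1)$, there is a single $\ell\in\mathcal C$ with $\operatorname{gap}(z,\ell)\ge\Gamma/80$ for every $d$-dimensional embedding $z$.*

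The gap is thus $O(G/(\mu\sqrt d))$ regardless of the sizes of the model and the training set. Part (b) shows that the rate $\Gamma$ is right all the way to the threshold. Part (c) shows that, for $d$ well below $D$, learning the embedding improves the worst case by at most a constant factor.

## 5. Results for Learned Embeddings

We now let the embedding depend in any way on the training data and the loss. The lower bounds in this section therefore cover autoencoders and discriminatively trained embeddings. The embedding must still serve every test metric.

### 5.1 Strongly Convex Losses

**Theorem 4.** *For all $D\ge2$ and $n\ge2$ there is a problem $\ell$ with smooth losses, satisfying $\frac12I\preceq\nabla^2\ell_j\preceq2I$, such that every embedding with $\operatorname{gap}(z,\ell)=0$ has $d\ge\min\{2D,n-1\}$.*

On this problem, the best learned embedding needs as many dimensions as one computed from the row numbers.

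### 5.2 Least-Squares Regression

The losses in Theorem 4 are built for the purpose. Almost the same bound holds for the standard linear model.

**Theorem 5.** *Let $D\ge3$. Draw $x_j\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $y_j=x_j^\top\theta_0+\varepsilon_j$ with $\varepsilon_j\sim N(0,s^2)$ and $s>0$, all independently. Let $\ell_j(\theta)=\frac12(y_j-x_j^\top\theta)^2$. With probability at least $1-5000D^6/n$, every embedding with $\operatorname{gap}(z,\ell)=0$ has*

$$d\ge2D-2.$$

By Corollary 1, learning the embedding saves at most two dimensions here.

The proof studies models that interpolate $D$ examples, whose convex hull is known to contain all weighted least-squares solutions (Ben-Tal & Teboulle, 1990). Suppose that the $D$ feature vectors are very nearly dependent. To reach all nearby reachable models, the embedding must then make these examples a face of $\operatorname{conv}(z_1,\dots,z_n)$. Gaussian data contain more such sets than a polytope of dimension $2D-3$ can accommodate. The bound comes from these extreme models, and we make no claim about metrics whose optima lie near $\theta_0$.

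### 5.3 Linear Classification

For margin losses, a suitable embedding does halve the dimension. The proof is the classical existence argument for logistic regression (Silvapulle, 1981), and we include it for contrast.

**Proposition 1.** *Let $\ell_j(\theta)=\psi(y_jx_j^\top\theta)$, where $\psi$ is convex and differentiable with $\psi'<0$. Then the $D$-dimensional embedding $z_j=y_jx_j$ preserves minimizers.*

For these losses the direction of each example's gradient does not depend on $\theta$. In regression it reverses whenever the residual changes sign.

## 6. Conclusions

For convex losses, MOEW with $2D$ weighting parameters can produce every model that positive per-example weights can. Fewer parameters do not suffice in general, even with a learned embedding. With $d\ll D$ parameters, the worst-case loss on strongly convex problems has order $d^{-1/2}$.

These results concern which models can be reached. They give no bound on $\|\alpha\|$, which can be very large for the embedding (2), and no method for finding $\alpha$. Since practical searches are confined to a ball, the trade-off between dimension and radius is a natural next question. We also leave open which of $2D-2$, $2D-1$ and $2D$ is the exact value for Gaussian least squares.

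## 7. Appendix

For $A\subseteq[n]$ write $w(A)=\sum_{j\in A}w_j$. For nonempty $A$, let $\bar v_A$ be the uniform probability vector on $A$. If the losses are differentiable and $\mu$-strongly convex, then

$$\|\hat\theta(w)-\theta\|\le\|\nabla L_w(\theta)\|/\mu\qquad\text{for all }w\in\Delta,\ \theta\in\mathbb R^D.\tag{3}$$

In particular, $\hat\theta$ is then continuous on all of $\Delta$.

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $U$ be a Euclidean space with $1\le\dim U\le D$. Let $\gamma_1,\dots,\gamma_m\in U$ have $0$ in the interior of their convex hull $Q$. For every nonempty $S\subseteq[m]$ with $|S|\le D$, let $p_S\in\mathbb R^d$. Let $\Phi:\mathbb R^d\to U$ be continuous. Suppose that for every chain $S_0\subset\dots\subset S_l$ of such sets,*

$$\operatorname{dist}\big(\Phi(-Tp),\ \operatorname{conv}\{\gamma_j:j\in S_l\}\big)\to0\quad\text{as }T\to\infty,\tag{4}$$

*uniformly over $p\in\operatorname{conv}\{p_{S_0},\dots,p_{S_l}\}$. Then $\Phi$ has a zero.*

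*Proof.* Triangulate $\partial Q$ using only vertices of $Q$, and label each vertex by one index $j$ for which it equals $\gamma_j$. Every simplex has at most $D$ vertices. Define $p:\partial Q\to\mathbb R^d$ by sending the barycenter of the simplex with labels $S$ to $p_S$, and extending affinely over the barycentric subdivision. Extend $p$ continuously to $Q$ by $p(\lambda b)=\lambda p(b)$ for $b\in\partial Q$ and $0\le\lambda\le1$. Put $\Psi(b)=\Phi(-Tp(b))$.

Each $b\in\partial Q$ lies in a simplex of the subdivision, given by a chain $S_0\subset\dots\subset S_l$. Then $b$ and $\operatorname{conv}\{\gamma_j:j\in S_l\}$ lie in a common facet of $Q$. Let $u_b$ be its outer unit normal. All facet hyperplanes are at positive distance from $0$, and there are finitely many chains. By (4), we can therefore fix $T$ so that

$$u_b^\top\Psi(b)>0\quad\text{and}\quad u_b^\top b>0\qquad\text{for all }b\in\partial Q.$$

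Suppose that $\Psi$ has no zero. Send each $b\in Q$ to the point where the ray from $0$ through $-\Psi(b)$ meets $\partial Q$. This map is continuous, so it has a fixed point $b$ by Brouwer's theorem. Then $b\in\partial Q$, and $\Psi(b)$ is a negative multiple of $b$. This contradicts the last display. ∎

*Proof of Theorem 1.* An injective Borel map has a Borel inverse on its image. We may therefore regard $P$ as a measure on $[-\frac12,\frac12]$, and $g$ and $v$ as functions of $t$.

**Choice of nodes.** Write $I(s,\rho)=[s-\rho,s+\rho]$. Let $\Omega$ be the set of points $s$ such that

$$\inf_{0<\rho\le1}\frac{P(I(s,\rho))}\rho>0\qquad\text{and}\qquad\lim_{\rho\to0}\frac1{P(I(s,\rho))}\int_{I(s,\rho)}\|g-g(s)\|\,dP=0.\tag{5}$$

The derivative of Lebesgue measure with respect to $P$ exists and is finite $P$-almost everywhere, and $P$-almost every point is a Lebesgue point of $g$ (Evans & Gariepy, 1992, §§1.6–1.7). Hence $P(\Omega)=1$.

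Let $U=\operatorname{span}g(\Omega)$. If $U=\{0\}$, any $\alpha$ works. Otherwise let $u\in U$ be a unit vector, and suppose that $u^\top g\le0$ on $\Omega$. Then $\mathbb E[v\,u^\top g]=0$ forces $u^\top g=0$ almost everywhere. By (5), $u^\top g=0$ on all of $\Omega$, which contradicts $u\in U$. So $u^\top g(s)>0$ for some $s\in\Omega$.

By compactness of the unit sphere of $U$, there are distinct $t_1,\dots,t_m\in\Omega$ such that $0$ is interior, in $U$, to the convex hull of the vectors $\gamma_j=g(t_j)$.

**Choice of directions.** The functions $z^\top\alpha$ are exactly the polynomials of degree at most $2D$ whose constant coefficient equals their coefficient of $t^{2D}$. For $1\le|S|\le D$ let

$$f_S(t)=\frac{(1+t^2)^{D-|S|}\prod_{j\in S}(t-t_j)^2}{1-\prod_{j\in S}t_j^2}\ \ge0.$$

Both of these coefficients of $1+f_S$ equal $1/(1-\prod_{j\in S}t_j^2)$. Hence $1+f_S=z^\top p_S$ for some $p_S\in\mathbb R^{2D}$.

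Define $\Phi(\alpha)=\mathbb E[\sigma(z^\top\alpha)g]/\mathbb E[\sigma(z^\top\alpha)]\in U$. It is continuous by dominated convergence. By Lemma 1, it remains to verify (4).

**Concentration.** Fix a chain and a convex combination $p=\sum_i\lambda_ip_{S_i}$, and put $f=\sum_i\lambda_if_{S_i}$. The constants $c,C>0$ and the error terms below are uniform in $\lambda$.

The weight $\sigma(-T(1+f))$ lies between $\frac12e^{-T}e^{-Tf}$ and $e^{-T}e^{-Tf}$. By Jensen's inequality, the distance in (4) is at most

$$\frac2Z\int e^{-Tf}h\,dP,\qquad\text{where }Z=\int e^{-Tf}dP,\quad h=\min_{j\in S_l}\|g-\gamma_j\|.\tag{6}$$

Take $j_0\in S_0$. Every $f_{S_i}$ has a double zero at $t_{j_0}$, so $f\le C(t-t_{j_0})^2$. By (5), for $T\ge1$,

$$Z\ge e^{-C}P\big(I(t_{j_0},T^{-1/2})\big)\ge cT^{-1/2}.$$

Since $h$ is integrable, any region on which $Tf\ge cT^{1/5}$ contributes $o(1)$ to (6).

Let $\delta=T^{-2/5}$ and $I_j=I(t_j,\delta)$. We have $f\ge c\min_{j\in S_l}(t-t_j)^2$. Thus $Tf\ge cT^{1/5}$ outside $\bigcup_{j\in S_l}I_j$.

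Now fix $j\in S_l$ and put $\Lambda=\sum_{i:\,j\notin S_i}\lambda_i$. For large $T$ we have $f\ge c\Lambda$ on $I_j$. If $\Lambda\ge T^{-4/5}$, then $I_j$ contributes $o(1)$.

Otherwise, expand the terms with $j\in S_i$ to second order at $t_j$, and the other terms to order zero. On $I_j$ this gives

$$f(t)=f(t_j)+\beta(t-t_j)^2+O(\delta^3+\Lambda\delta),\qquad\beta\ge0.$$

Here $T(\delta^3+\Lambda\delta)\le2T^{-1/5}$. For large $T$, the function $e^{-Tf}$ is therefore within a factor 2 on $I_j$ of a continuous nonincreasing function of $|t-t_j|$. Such a function is a nonnegative mixture of indicators of the intervals $I(t_j,\rho)$ with $0<\rho\le\delta$. Hence

$$\int_{I_j}e^{-Tf}h\,dP\le4Z\sup_{0<\rho\le\delta}\frac1{P(I(t_j,\rho))}\int_{I(t_j,\rho)}\|g-\gamma_j\|\,dP.$$

By (5) this is $o(Z)$, which proves (4). ∎

*Proof of Corollary 1.* Suppose that $\theta$ minimizes $L_v$ and the losses are convex. Then there are subgradients $s_j\in\partial\ell_j(\theta)$ with $\sum_jv_js_j=0$. Apply Theorem 1 to the uniform distribution on the examples, with $g_j=\pi_js_j$ and positive weights $v_j/\pi_j$. We obtain $\sum_jw_j(\alpha)s_j=0$, so $\theta$ minimizes $L_{w(\alpha)}$. For stationary points, use gradients in place of subgradients.

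In the population case, convexity bounds the difference quotients of $v\ell$ and $\pi\ell$ by integrable functions. Thus $g=\pi\nabla\ell(\cdot;\theta)$ is integrable, gradients commute with the expectations, and the same argument applies. ∎

### 7.2 Proof of Theorem 2

Call $A\subseteq[n]$ *separable* if $A=\{j:z_j^\top\alpha>b\}$ for some $\alpha$ and $b$. Separable sets remain separable under small perturbations of the $z_j$.

**Lemma 2.** *(i) Let $\emptyset\ne A\subsetneq[n]$. If $\min_{j\in A}w_j(\alpha)/\max_{j\notin A}w_j(\alpha)$ is unbounded in $\alpha$, then $A$ is separable. In particular, $A$ is separable if $\bar v_A$ is a limit of vectors $w(\alpha)$.*

*(ii) If all subsets of $S$ are separable, then some affine function is zero at $z_j$ for $j\in S$ and positive at $z_j$ for $j\notin S$.*

*(iii) If all sets of size at most $m$ are separable, then $d\ge\min\{2m,n-1\}$.*

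*Proof.* For (i), once the ratio exceeds $\max_j\pi_j/\min_j\pi_j$, every logit in $A$ exceeds every logit outside $A$.

For the other parts, let $\lambda\ne0$ be an affine dependence, so that $\sum_j\lambda_j(1,z_j)=0$. Its positive support $\{j:\lambda_j>0\}$ is not separable, since otherwise $\sum_j\lambda_j(z_j^\top\alpha-b)>0$.

Suppose that the function in (ii) does not exist. By Gordan's theorem, some nonzero nonnegative combination of the evaluations outside $S$ vanishes on all affine functions that are zero on $S$. It is therefore a linear combination of the evaluations in $S$. This gives an affine dependence with positive support contained in $S$, a contradiction.

Part (iii) is Radon's argument. If $d+2\le\min\{2m+1,n\}$, take an affine dependence $\lambda$ among $d+2$ of the points. One of $\pm\lambda$ has at most $m$ positive entries. ∎

**Dimension $n-1$ always suffices.** Let $z_1,\dots,z_{n-1}$ be a basis of $\mathbb R^{n-1}$ and let $z_n=-\sum_{j<n}z_j$. The logit vectors are then all vectors with sum zero. Given $v\in\Delta^\circ$, the sum $\sum_j\sigma^{-1}(av_j/\pi_j)$ increases from $-\infty$ to $\infty$ as $a$ runs over $(0,\min_j\pi_j/v_j)$. At its zero we obtain an $\alpha$ with $w(\alpha)=v$.

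**Convex losses and stationary points.** The upper bound $2D$ is Corollary 1. For the lower bound, let $1\le|A|\le D$ and put

$$\ell_j(\theta)=\tfrac12\|\theta-a_j\|^2,\tag{7}$$

where the $a_j$ with $j\in A$ are orthonormal and the others are zero. Then $\hat\theta(w)=\sum_{j\in A}w_ja_j$. If minimizers are preserved, every $v\in\Delta^\circ$ agrees on $A$ with some $w(\alpha)$. Letting $v\to\bar v_A$ shows that $A$ is separable. Now apply Lemma 2(iii).

**Local minima.** Put $m=D+D(D+1)/2$, so that $2m=D(D+3)$. Let $\theta$ be a nondegenerate local minimum of $L_v$. Apply Theorem 1, with $m$ in place of $D$, to

$$g_j=\pi_j\big(\nabla\ell_j(\theta),\ \nabla^2\ell_j(\theta)-\nabla^2L_v(\theta)\big).$$

The resulting $L_{w(\alpha)}$ has the same gradient and Hessian at $\theta$ as $L_v$. This proves the upper bound.

For the lower bound, let $1\le|A|\le m$. The pairs $(b,K)$, with $b\in\mathbb R^D$ and $K$ symmetric and traceless, form a space of dimension $m-1$. Choose affinely independent pairs $(b_j,K_j)$, $j\in A$, with sum zero. For $T>0$ put

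$$\ell_j(\theta)=\begin{cases}b_j^\top\theta+\frac12\theta^\top(I+TK_j)\theta,&j\in A,\\-\frac T2\|\theta\|^2,&j\notin A.\end{cases}$$

Positive weights that are equal on $A$ and small enough elsewhere make $0$ a nondegenerate local minimum. Hence some $w=w(\alpha)$ does too. For this $w$ we have $\sum_{j\in A}w_jb_j=0$ and

$$H=\big(w(A)-Tw(A^c)\big)I+T\sum_{j\in A}w_jK_j\succ0.$$

Since $\operatorname{tr}H>0$, we get $w(A^c)<1/T$. Also,

$$T\Big\|\sum_{j\in A}w_jK_j\Big\|_F\le\|H\|_F\le\operatorname{tr}H\le D.$$

As $T\to\infty$, every limit point of $w$ is supported on $A$ and satisfies $\sum_{j\in A}w_j(b_j,K_j)=0$. By affine independence it equals $\bar v_A$. So $A$ is separable, and Lemma 2(iii) applies.

**Global minimizers.** Take smooth functions $\chi_1,\dots,\chi_n$ with disjoint supports inside the unit ball, each vanishing at $0$ and attaining the value 1. For $v\in\Delta^\circ$ and $\epsilon>0$, put $\ell_j=\epsilon\|\theta\|^2+\chi_j-\sum_iv_i\chi_i$. Then

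$$L_w=\epsilon\|\theta\|^2+\sum_i(w_i-v_i)\chi_i.$$

The origin is the unique minimizer of $L_v$. It minimizes $L_w$ only if $w_i\ge v_i-\epsilon$ for all $i$. Hence the vectors $w(\alpha)$ are dense in $\Delta$, all sets are separable, and $d\ge n-1$.

**Part (b).** Necessity follows from the problems (7) and Lemma 2(ii).

For sufficiency, as in Corollary 1, it is enough to solve $\sum_j\sigma(z_j^\top\alpha)g_j=0$ when $g_1,\dots,g_n\in\mathbb R^D$ have a strictly positive linear dependence. We may assume that they are not all zero. Then $0$ is interior to their convex hull within their span.

For $1\le|S|\le D$, let $f_S$ be the affine function given by neighborliness, and write $1+f_S(u_j)=z_j^\top p_S$. Along a chain, every convex combination of the $f_{S_i}$ is zero on $S_0$ and at least some fixed $\eta>0$ outside $S_l$. So at $\alpha=-Tp$, the relative weight outside $S_l$ is at most $2ne^{-T\eta}$. Thus (4) holds with $\gamma_j=g_j$ and $\Phi(\alpha)=\sum_j\sigma(z_j^\top\alpha)g_j/\sum_j\sigma(z_j^\top\alpha)$. Lemma 1 completes the proof. ∎

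### 7.3 Proof of Theorem 3

**Part (a).** Apply Corollary 1 to the problems (7) in $\mathbb R^k$. It shows that, for the embedding $z^{(k)}$, every vector in $\Delta$ with at most $k$ nonzero entries is a limit of vectors $w(\alpha)$.

Fix $v\in\Delta^\circ$ and put $g_j=\nabla\ell_j(\hat\theta(v))$. By Carathéodory's theorem, there is a $v'\in\Delta$ with at most $D+1$ nonzero entries and $\sum_jv'_jg_j=0$. We sparsify it by a version of Maurey's argument (Pisier, 1981), using the merging step of Deville & Tillé (1998).

Suppose that the current vector has $s>k$ nonzero entries. Let $a,b$ be the two smallest, at indices $i,j$. Then $a+b\le2/s$, so $ab\le1/s^2$. Put the combined weight on $i$ with probability $a/(a+b)$, and on $j$ otherwise. The change in the weighted sum of gradients has conditional mean zero and second moment $ab\|g_i-g_j\|^2\le G^2/s^2$.

Repeating this step gives a vector $v''$ with at most $k$ nonzero entries and

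$$\mathbb E\Big\|\sum_jv''_jg_j\Big\|^2\le G^2\sum_{s=k+1}^{D+1}\frac1{s^2}\le G^2\Big(\frac1k-\frac1{D+1}\Big)\le2G^2\Big(\frac1k-\frac1D\Big).$$

Choose an outcome that meets this bound, let $w(\alpha)\to v''$, and apply (3).

**Part (b).** For $n$ points in general position in $\mathbb R^d$, the number of separable sets of size at most $r$ is $O_{d,r}(n^{\lfloor d/2\rfloor})$ (Clarkson & Shor, 1989). By perturbation, this holds for all point configurations.

Put $s=\min\{D,2k\}$, so that $s>k$. There are $O_D(n^k)$ separable sets of size at most $2s$. Each meets $O_D(n^{s-k-1})$ sets of size $s$ in more than $k$ elements. For large $n$, the product of these counts is less than $\binom ns$. So some $A$ of size $s$ meets every such separable set in at most $k$ elements.

Take $\ell_j=\frac\mu2\|\theta-a_j\|^2$, where the $a_j$ with $j\in A$ are orthogonal of length $G/(\sqrt2\mu)$ and the others are zero. This problem is in $\mathcal C$.

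For any $\alpha$, the set $\{j:w_j(\alpha)>1/(2s)\}$ is separable and has fewer than $2s$ elements. Hence at least $s-k$ members of $A$ have weight at most $1/(2s)$, and

$$\|\hat\theta(w(\alpha))-\hat\theta(\bar v_A)\|^2\ge\frac{G^2}{2\mu^2}\cdot\frac{s-k}{4s^2}\ge\frac{\Gamma^2}{32}.$$

For the last inequality, $(s-k)/s^2$ equals $1/(4k)$ if $s=2k$, and equals $\frac kD(\frac1k-\frac1D)$ if $s=D\le2k$. Since $\hat\theta$ is continuous on $\Delta$, the gap is at least $\Gamma/\sqrt{32}\ge\Gamma/6$.

**Part (c).** Put $s=50(d+1)$, and use the losses of part (b) with $A=[s]$. Fix any embedding.

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, the separable sets have at most $(50e)^{d+1}<e^{s/10}$ traces on $[s]$. By Hoeffding's inequality, a uniformly random subset of $[s]$ is within Hamming distance $s/4$ of a given set with probability at most $e^{-s/8}$. Hence some $A'\subseteq[s]$ differs from every trace in more than $s/4$ elements. It is nonempty, because the empty set is a trace.

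Apply this to the separable set $\{j:w_j(\alpha)>1/(2|A'|)\}$. At every index of disagreement, $w(\alpha)$ and $\bar v_{A'}$ differ by at least $1/(2s)$. Using $d+1\le4k$, we obtain

$$\operatorname{gap}(z,\ell)\ge\frac G{\sqrt2\mu}\cdot\frac{\sqrt{s/4}}{2s}=\frac G{40\mu\sqrt{d+1}}\ge\frac\Gamma{80}.\qquad∎$$

### 7.4 Proof of Theorem 4

Write $\theta=(s,u)\in\mathbb R^{D-1}\times\mathbb R$, and let $A$ range over the subsets of $[n]$ with $1\le|A|\le D$. Choose $a_1,\dots,a_n\in\mathbb R^{D-1}$ generically. Then each family $(a_j)_{j\in A}$ is affinely independent, and the barycenters $s_A$ of these families are distinct. Put $\theta_A=(s_A,0)$.

Let $\chi_A$ be smooth functions with disjoint compact supports, with $\chi_A=1$ near $\theta_A$. Define

$$\ell_j(s,u)=\tfrac12\|s-a_j\|^2+\tfrac12u^2+\epsilon\,u\sum_{A\not\ni j}\chi_A(s,u).$$

The Hessian bounds hold for small $\epsilon>0$. Moreover,

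$$\nabla\ell_j(\theta_A)=\big(s_A-a_j,\ \epsilon\,\mathbf 1[j\notin A]\big).$$

Consider the equation $\nabla L_w(\theta_A)=0$ for $w\in\Delta$. Its last coordinate says that $w$ is supported on $A$. By affine independence, the other coordinates then say that $w=\bar v_A$. Thus $\hat\theta(w)=\theta_A$ if and only if $w=\bar v_A$.

Suppose that the gap is zero. By continuity of $\hat\theta$ on $\Delta$, there are $\alpha_i$ with $\hat\theta(w(\alpha_i))\to\theta_A$. Every limit point of $w(\alpha_i)$ must be $\bar v_A$. So every such $A$ is separable, and Lemma 2(iii) gives the bound. ∎

### 7.5 Proof of Theorem 5

We may assume that $n>5000D^6$. After an affine change of $\theta$ and a rescaling of the loss, the examples $\xi_j=(x_j,y_j)$ are independent $N(0,I_{D+1})$ vectors. This does not affect whether the gap is zero. Almost surely, any $D$ of the $x_j$ are linearly independent. Put $k=D-1$ and $\tau=2nD$.

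**Good sets.** For a $k$-subset $B\subseteq[n]$, let $\nu$ be a unit normal to $\operatorname{span}\{x_i:i\in B\}$. Define linear functionals $h$, $b_i$ ($i\in B$) and $q$ of $\xi=(x,y)$ by

$$x=h\nu+\sum_{i\in B}b_ix_i,\qquad q=y-\sum_{i\in B}b_iy_i.$$

The $D$ functionals $b_i$ and $q$ are nonzero and vanish at $(\nu,0)$. They are therefore positive multiples of $u_1^\top\xi,\dots,u_D^\top\xi$, for unit vectors $u_l$ orthogonal to $(\nu,0)$. Put $R_l(\xi)=u_l^\top\xi/h(\xi)$.

Call $\xi$ *large* for $B$ if $\max_l|R_l(\xi)|>\tau$, and *dominant* if $\min_l|R_l(\xi)|>\tau$. Call $B$ *good* if exactly one example outside $B$ is large and that example is dominant. Let $F$ be the fraction of $k$-subsets that are good. It depends only on the data.

**Step 1: if the gap is zero, all subsets of a good set are separable.** Let $B$ be good, with dominant example $a$, and put $S=B\cup\{a\}$. Write $r_j(\theta)=y_j-x_j^\top\theta$, and let $\theta_S$ be the solution of $r_i=0$, $i\in S$.

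For $j\notin S$, expand $x_j=\sum_{i\in S}c_{ji}x_i$. Let $h_j,b_{ji},q_j$ denote the values of the functionals at $\xi_j$. Substituting $\nu=(x_a-\sum_{i\in B}b_{ai}x_i)/h_a$ gives

$$c_{ja}=\frac{h_j}{h_a},\qquad c_{ji}=h_j\Big(\frac{b_{ji}}{h_j}-\frac{b_{ai}}{h_a}\Big)\ \ (i\in B),\qquad r_j(\theta_S)=h_j\Big(\frac{q_j}{h_j}-\frac{q_a}{h_a}\Big).$$

In each bracket the second term is strictly larger in absolute value, because $a$ is dominant and $j$ is not large. Hence, for each $i\in S$, the numbers $r_j(\theta_S)c_{ji}$ with $j\notin S$ are nonzero and have a common sign. On a small open ball $N$ around $\theta_S$, the numbers $r_j(\theta)c_{ji}$ keep these signs, and their absolute values lie in $[1/C,C]$ for some $C$.

In the basis $(x_i)_{i\in S}$, the normal equations for $w\in\Delta^\circ$ read

$$w_ir_i(\theta)=-\sum_{j\notin S}w_jr_j(\theta)c_{ji},\qquad i\in S.$$

So whenever $\hat\theta(w)\in N$,

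$$\frac1C\le\frac{w_i\,|r_i(\hat\theta(w))|}{w(S^c)}\le C\qquad\text{for all }i\in S.\tag{8}$$

Let $\emptyset\ne A\subseteq S$. Take $v$ proportional to $T^2$ on $A$, to $T$ on $S\setminus A$, and to $1$ elsewhere, with $T\ge1$. Comparing objective values at $\hat\theta(v)$ and $\theta_S$ gives

$$T\sum_{i\in S}r_i(\hat\theta(v))^2\le\sum_{j\notin S}r_j(\theta_S)^2.$$

Thus $\hat\theta(v)\in N$ for large $T$, and by (8) its residuals on $S$ are nonzero.

Since the gap is zero, some $w=w(\alpha)$ has $\hat\theta(w)\in N$, with residuals on $S$ within a factor 2 of those of $\hat\theta(v)$. By (8), $w_i/w(S^c)$ is within a factor $2C^2$ of $v_i/v(S^c)$ for all $i\in S$. Letting $T\to\infty$, Lemma 2(i) shows that $A$ is separable.

**Step 2: a zero-gap embedding with $d\le2D-3$ forces $F\le D^2/n$.** Pad the embedding with zeros to dimension $2k-1=2D-3$. Perturb it into general position, keeping all separable sets separable. Its convex hull is now a simplicial $(2k-1)$-polytope with $m\le n$ vertices. By Step 1 and Lemma 2(ii), every good set is the vertex set of a face.

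By the Upper Bound Theorem (McMullen, 1970), this polytope has at most as many faces with $k$ vertices as the cyclic $(2k-1)$-polytope with $m$ vertices.

In the cyclic polytope, consider a $k$-subset of $[m]$ that avoids $1$ and $m$ and has no two consecutive elements. It is interlaced by $k+1$ other points. The affine dependence among these $2k+1$ points of the moment curve alternates in sign, so the subset is not a face. The number of good sets is therefore at most

$$2\binom{m-1}{k-1}+(m-1)\binom{m-2}{k-2}=(k+1)\binom{m-1}{k-1}\le\frac{k(k+1)}n\binom nk.$$

This gives $F\le D^2/n$.

**Step 3: the mean of $F$.** Condition on the examples in $B$, and let $\xi$ be any other example. Then $h(\xi)$ is standard normal and independent of $(u_l^\top\xi)_{l\le D}$. Each $R_l$ is standard Cauchy, so $\Pr(|R_l|>\tau)\le2/(3\tau)$. Hence

$$\Pr(\xi\text{ is large})\le\frac1{3n}.\tag{9}$$

By a union bound, all $|u_l^\top\xi|$ exceed $1/(2D)$ with probability at least $0.6$. Independently, $|h(\xi)|<1/(4nD^2)$ with probability at least $0.195/(nD^2)$. Together these events make $\xi$ dominant.

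Sum over the $n-k\ge0.9n$ choices of the dominant example, and use (9) for the remaining examples. This gives

$$\mathbb EF\ge0.9n\cdot\frac{0.117}{nD^2}\cdot\frac23\ge\frac1{16D^2}.$$

**Step 4: the variance of $F$.** Let $F'$ be obtained by replacing $\xi_n$ with an independent copy $\xi_n'$. Let $Y$ and $Y'$ be the fractions of $k$-subsets of $[n-1]$ for which $\xi_n$ and $\xi_n'$, respectively, are large. A set that does not contain $n$ can change status only if one of these two examples is large for it. So

$$|F-F'|\le k/n+Y+Y'.$$

Now $\mathbb EY^2$ is the probability that $\xi_n$ is large for two independent uniform $k$-subsets of $[n-1]$. These subsets intersect with probability at most $k^2/(n-1)$, and in that case we use (9).

If they are disjoint, the two events are conditionally independent given $\xi_n=\xi=(x,y)$. Each requires $|\nu^\top x|<\|\xi\|/\tau$, where $\nu$ is, up to sign, uniform on the unit sphere. For $D\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt D/2$. Each event thus has conditional probability at most $\sqrt D\,\|\xi\|/(\tau\|x\|)$.

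Since $\mathbb E[\|\xi\|^2/\|x\|^2]=1+1/(D-2)\le2$, we obtain

$$\mathbb EY^2\le\frac{k^2}{3n(n-1)}+\frac{2D}{\tau^2}\le\frac{D^2}{n^2}.$$

Hence $\mathbb E(F-F')^2\le9D^2/n^2$. As $F$ is symmetric in the examples, the inequality of Efron & Stein (1981) gives

$$\operatorname{Var}F\le\frac n2\,\mathbb E(F-F')^2\le\frac{9D^2}{2n}.$$

**Conclusion.** By Chebyshev's inequality, $F\ge1/(32D^2)$ with probability at least $1-4608D^6/n$. Since $n>32D^4$, this implies $F>D^2/n$. On this event, Step 2 excludes every zero-gap embedding with $d\le2D-3$. ∎

### 7.6 Proof of Proposition 1

Let $\theta$ minimize $L_v$ for some $v\in\Delta^\circ$, and put $\kappa_j=-\psi'(z_j^\top\theta)>0$. Then $\sum_jv_j\kappa_jz_j=0$. So every nonzero $\alpha$ in the span of the $z_j$ has $z_j^\top\alpha>0$ for some $j$.

The function $\sum_j\pi_j\kappa_j\log(1+e^{z_j^\top\alpha})$ is therefore coercive on that span, and it attains its minimum there. Its gradient lies in the span, so at the minimum

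$$\sum_j\pi_j\,\sigma(z_j^\top\alpha)\,\kappa_jz_j=0.$$

This says that $\nabla L_{w(\alpha)}(\theta)=0$, so $\theta$ minimizes the convex function $L_{w(\alpha)}$. ∎
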